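\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\title{Compressing neighborhood preserving layers through maximum diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood preserving layer averages the stored embeddings of reference points, with weights $e^{-\text{distance}}$. We ask how few points it must store to behave the same on every input, including adversarial ones. We take Euclidean distances, embeddings in the unit ball, and no cutoff on the neighborhood. Let $D$ be the maximum diversity of the reference points, an invariant from the theory of magnitude. We prove that $O(D/\epsilon^2)$ reweighted reference points reproduce the layer and its gradient within $\epsilon$ on the whole space. They also reproduce the Laplace kernel density within a factor $1\pm\epsilon$ everywhere. The bound has no logarithmic factor and no further dependence on dimension, diameter or sample size. A quadratic-time algorithm attains it up to one logarithm. Conversely, every finite set of maximum diversity $D$ contains a reference set that needs $\Omega(D)$ points for $\epsilon=1/16$. For data in a ball of radius $R\ge2$ in unrestricted dimension and $\epsilon\le1/120$, the worst-case number of reference points that must be kept is $\Theta(e^{\sqrt2R}/\epsilon^2)$.
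\end{abstract}

\textbf{keywords:} Neighborhood Preservation; Representative Points; Coresets; Kernel Regression; Maximum Diversity; Discrepancy.

\section{Introduction}
A network that predicts by comparing its input with stored examples pays for each example in memory and time. \citet{liu2021} build a layer of this kind to resist adversarial attacks. It maps a feature vector to a weighted average of the low-dimensional embeddings of reference points. To reduce the cost, they replace the training set by K-means centers, called representative points, and suggest that a better selection could be smaller still. The replacement is a heuristic, and its price grows with the strength of the attack. On MNIST with an 8-dimensional output, passing to 1000 centers lowers their accuracy from $96.85\%$ to $94.42\%$ under the weakest attack, and from $89.73\%$ to $73.89\%$ under the strongest. Since an attacker chooses the input, a safe compression must be accurate at all inputs, including those far from the data.

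The closest earlier work is on coresets for kernel density estimates. For additive error $\epsilon$ in $\R^p$, $O(\epsilon^{-2})$ points suffice, and this is optimal in high dimension \citep{pt2018}. Discrepancy methods give $O(\epsilon^{-1}\sqrt{p\log(1/\epsilon)})$ points \citep{pt2020}, with refinements for the Laplace kernel by \citet{br2023}. A weighted average divides by the density, so additive error helps only where the normalized density exceeds a threshold $\tau$. The dimension-free bound then becomes $O(\tau^{-2}\epsilon^{-2})$, which is $O(e^{4R}/\epsilon^2)$ when both data and queries lie in a ball of radius $R$. The regression coresets of \citet{zp2017} also assume a density threshold. Sensitivity sampling \citep{ls2010,fl2011} gives relative error at all queries, but pays a VC dimension, which here is of order $p$. \citet{ckw2024} use discrepancy to build a relative-error data structure for polynomially decaying kernels, a class that excludes the Laplace kernel.

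We show that, for the layer without a neighborhood cutoff, the right measure of size is the \emph{maximum diversity} $D$ of the reference points. This quantity comes from ecology and metric geometry \citep{lm2016,meckes2015}, and it is defined through the same function $e^{-\text{distance}}$ that \citet{liu2021} use as a weight. We prove that $O(D/\epsilon^2)$ points preserve the output and its gradient everywhere, with no density threshold and no factor of the dimension. For each fixed $\epsilon\le1/16$ and every finite set, this is optimal up to a constant, in the worst case over reference sets drawn from that set. For balls in high dimension we also show that the joint dependence on $D$ and $\epsilon$ is optimal when representatives are selected from the data.

The proof uses three known tools: the partial coloring method of \citet{gluskin1989} and \citet{giannopoulos1997}, the Gaussian correlation inequality \citep{royen2014}, and the Gaussian perturbation argument of PAC-Bayesian analysis \citep{lst2002,cg2017}. The new step is a decomposition of the layer into pieces centered at single reference points. A piece of radius $r$ costs a power of $r$. We recover this cost from the strict convexity of Euclidean space, which keeps the triangle inequality far from tight for most of the relevant triples.

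Section 2 defines the layer and maximum diversity. Section 3 gives the selection procedure. Section 4 proves the upper bounds and then the lower bounds. Section 5 shows by examples that the guarantee fails for cluster centers, for Gaussian weights, with a hard cutoff, and for the $\ell_1$ distance. Section 6 lists what remains open.

\section{Model setup and background}
Throughout, $\norm{\cdot}$ is the Euclidean norm, or the Frobenius norm for matrices. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Model setup}
A \emph{reference set} is a nonempty finite list of triples $(x_i,y_i,v_i)$, consisting of a point $x_i\in\R^p$, an embedding $y_i\in\R^d$ with $\norm{y_i}\le1$, and a mass $v_i>0$. With $K(q,x)=e^{-\norm{q-x}}$, its density and its layer are
$$
P(q)=\sum_iv_iK(q,x_i),\qquad f(q)=\frac1{P(q)}\sum_iv_iK(q,x_i)y_i .
$$
For equal masses this is the layer in Section 4 of \citet{liu2021} with infinite neighborhood radius. The masses play the role of the cluster sizes in their Section 3.3. In statistical terms, $f$ is the Nadaraya--Watson estimator for the Laplace kernel.

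\begin{definition}
A second reference set, with density $P'$ and layer $f'$, is an \emph{$\epsilon$-representation} of the first if $\norm{f'(q)-f(q)}\le\epsilon$ for all $q\in\R^p$. It is \emph{selected} if each of its pairs $(x,y)$ occurs in the first set, possibly with a different mass.
\end{definition}

Cluster centers are allowed in a general representation, but usually not in a selected one.

\subsection{Maximum diversity}
The maximum diversity of a finite set $X\subset\R^p$ is defined by
$$
\frac1{D(X)}=\min_{\mu}\sum_{x,x'\in X}\mu_x\mu_{x'}K(x,x'),
$$
where $\mu$ ranges over probability vectors on $X$. It lies between $1$ and $|X|$, and it can only decrease on passing to a subset. The matrix $(K(x,x'))$ is positive definite, so $D(X)$ is computed by a convex quadratic program. Allowing signed $\mu$ gives an upper bound on $D(X)$, the \emph{magnitude} of $X$; see \citet{meckes2015}.

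If $X$ is covered by $N$ balls of radius $\rho$, then
\begin{equation}\label{eq:cover}
D(X)\le Ne^{\sqrt2\rho}.
\end{equation}
To see this, split $X$ into $N$ parts, one in each ball. Two independent samples from $\mu$ fall in the same part with probability at least $1/N$. Given that part, their mean squared distance is at most $2\rho^2$, and Jensen's inequality gives \eqref{eq:cover}.

\section{Selecting representative points}
The procedure removes points in rounds. It takes as input a number $\bar D\ge D(\{x_i\})$.

\subsection{Anchors}
Suppose that $m\ge6\bar D$ points remain, and put $T=m/(6\bar D)\ge1$. Number the points so that $v_1\ge\dots\ge v_m$. Starting from $Z=\emptyset$, visit them in this order and add $i$ to $Z$ if
$$
\sum_{j\in Z,\ j<i}K(x_i,x_j)<T.
$$
We call the members of $Z$ \emph{anchors}, and write $I$ for the other indices.

The uniform distribution on $Z$ shows that $1/\bar D\le(1+2T)/|Z|$. Hence $|Z|\le3T\bar D=m/2$, and
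\begin{equation}\label{eq:half}
|I|\ge m/2 .
\end{equation}
Applying the selection rule to the last member of a set of anchors shows that
\begin{equation}\label{eq:sparse}
\text{a set of diameter at most $\rho$ contains at most $1+Te^{\rho}$ anchors.}
\end{equation}

\subsection{One round}
A round has three steps.
\begin{itemize}
\item Compute $Z$ and $I$.
\item Choose $\sigma\in\{-1,0,1\}^I$. If it has more positive than negative entries, replace it by $-\sigma$.
\item Replace $v_i$ by $(1+\sigma_i)v_i$ for $i\in I$, and delete the points of mass zero.
\end{itemize}
We will choose $\sigma$ either by a pigeonhole argument or uniformly from $\{-1,1\}^I$.

To measure the error, let $e_i(q)=(q-x_i)/\norm{q-x_i}$, with $e_i(x_i)=0$, and put
$$
\pi_i(q)=\frac{v_iK(q,x_i)}{P(q)},\qquad U_i(q)=\frac1{\sqrt2}\,(1,y_i)\otimes(1,e_i(q)).
$$
The masses here are those at the start of the round. The \emph{discrepancy} of the round is
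$$
\Delta(\sigma)=\sup_{q\in\R^p}\Big\lVert\sum_{i\in I}\sigma_i\pi_i(q)U_i(q)\Big\rVert .
$$
This formula defines a seminorm on $\R^I$.

\section{Theoretical analysis}
We begin by checking that small discrepancies control the density, the output and the gradient together.

\begin{lemma}\label{lem:sum}
Let $0<\epsilon\le1$. If the discrepancies of all rounds sum to at most $\epsilon/40$, then the final reference set satisfies, on all of $\R^p$,
\begin{equation}\label{eq:goal}
|P'-P|\le\epsilon P,\qquad\norm{f'-f}\le\epsilon,\qquad\mathrm{Lip}(f'-f)\le\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Fix $q$ different from all reference points, and let $N=Pf$. The four blocks of $\sqrt2\sum_iv_iK(q,x_i)U_i(q)$ are $P$, $N$, $-\nabla P$ and $-\nabla N$. A round changes each block by at most $\sqrt2\Delta$ times the current density. The density therefore stays below $2P$, and each block changes in total by at most $2\sqrt2\epsilon P/40\le\epsilon P/12$.

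Each block $B$ satisfies $\norm B\le P$ and $\norm{B'}\le P'$. Thus
$$
\Big\lVert\frac{B'}{P'}-\frac BP\Big\rVert=\Big\lVert\frac{B'-B}P-\frac{B'}{P'}\cdot\frac{P'-P}P\Big\rVert\le\frac\epsilon6 .
$$
So $f=N/P$ changes by at most $\epsilon/6$, and $\nabla f=\nabla N/P-f\otimes\nabla P/P$ changes by at most $\epsilon/2$. Only finitely many $q$ were excluded, so continuity gives \eqref{eq:goal}.
\end{proof}

The next three lemmas concern a single round. We distribute each $i\in I$ over the earlier anchors by setting
$$
w_{ij}=\frac{K(x_i,x_j)}{\sum_{l\in Z,\ l<i}K(x_i,x_l)}\quad\text{for }j\in Z,\ j<i,
$$
and $w_{ij}=0$ otherwise. For a query $q$, write
$$
t_i=\norm{q-x_i},\qquad s_{ij}=\norm{x_i-x_j},\qquad\gamma_{ij}=t_i+s_{ij}-t_j\ge0 .
$$
Then $\sum_jw_{ij}=1$ and $w_{ij}\le e^{-s_{ij}}/T$. Since $v_i\le v_j$ whenever $w_{ij}>0$, we have
\begin{equation}\label{eq:key}
w_{ij}\pi_i\le\frac{e^{-\gamma_{ij}}}T\,\pi_j .
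\end{equation}
The gap $\gamma_{ij}$ vanishes when $x_j$ lies directly behind $x_i$, as seen from $q$. By \eqref{eq:sparse}, distant anchors near that position carry little weight.

\begin{lemma}\label{lem:gap}
For all $q\in\R^p$, $i\in I$ and $s\ge0$,
$$
\sum_{j:\ s_{ij}\ge s}w_{ij}e^{-\gamma_{ij}}\le Ce^{-c\min(s,t_i)} .
$$
\end{lemma}
\begin{proof}
Choose a unit vector $u$ with $x_i-q=t_iu$. Say that $j$ is in the cone if $\norm{x_j-x_i-s_{ij}u}\le s_{ij}/8$.

For an integer $l\ge0$, the anchors in the cone with $l\le s_{ij}<l+1$ lie within $(l+9)/8$ of $x_i+lu$. By \eqref{eq:sparse} there are at most $2Te^{(l+9)/4}$ of them, and each has $w_{ij}\le e^{-l}/T$. Summing over $l\ge\lfloor s\rfloor$, the cone contributes at most $Ce^{-3s/4}$.

For $j$ outside the cone, the angle $\phi$ between $x_j-x_i$ and $u$ satisfies $1-\cos\phi>1/128$. Using $t_j^2=t_i^2+s_{ij}^2+2t_is_{ij}\cos\phi$ and $t_j\le t_i+s_{ij}$, we get
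$$
\gamma_{ij}=\frac{2t_is_{ij}(1-\cos\phi)}{t_i+s_{ij}+t_j}\ge\frac{\min(t_i,s_{ij})}{256}.
$$
These anchors have total weight at most one, which finishes the proof.
\end{proof}

We next bound a random sum over the points of one ball, uniformly in the query. In Lemmas \ref{lem:ball} and \ref{lem:round}, $\sigma\in\R^I$ is either a standard Gaussian vector or a vector of independent uniform signs. The symbol $\xi$ denotes a standard normal variable.

\begin{lemma}\label{lem:ball}
Let $J\subset I$, $z\in\R^p$ and $r\ge1$ satisfy $\norm{x_i-z}\le r$ for all $i\in J$. For $i\in J$, let $H_i:\R\to\R$ be a finite linear combination of exponentials. Let $0<\eta\le1/2$. With probability at least $1-\eta$, the following holds for all $q\in\R^p$ and $\theta\in\R$, where $u_i=\norm{q-x_i}-\norm{q-z}+\theta$:
\begin{multline*}
\Big\lVert\sum_{i\in J}\sigma_i\,\E_\xi[H_i(u_i+\xi)]\,U_i(q)\Big\rVert\\
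\le C\big(r+|\theta|+\sqrt{\log(1/\eta)}\big)\Big(\sum_{i\in J}\E_\xi[H_i(u_i+\xi)^2]\Big)^{1/2}.
\end{multline*}
The vectors $\sigma$ with this property form a closed symmetric convex set.
\end{lemma}
\begin{proof}
The last claim holds because each pair $(q,\theta)$ imposes an upper bound on a seminorm of $\sigma$. For the probability bound, translate so that $z=0$, and let $G$ be a standard Gaussian vector in $\R^p$.

\emph{Step 1: fixed coefficients.} For $h\in\R^J$ define
$$
\Phi(h)=\frac1{\norm h}\sup_{q}\Big\lVert\sum_i\sigma_ih_iU_i(q)\Big\rVert,\qquad\Phi(0)=0.
$$
We claim that
\begin{equation}\label{eq:moment}
\E_\sigma\exp(\Phi(h)^2/32)\le3 .
\end{equation}
Assume $\norm h=1$ and put $c_i=h_i(1,y_i)/\sqrt2$, so that $\sum\norm{c_i}^2\le1$. For a standard Gaussian $g\in\R^{d+1}$,
$$
\E e^{\norm{\sum\sigma_ic_i}^2/4}=\E e^{\langle g,\sum\sigma_ic_i\rangle/\sqrt2}\le\E e^{\sum\langle g,c_i\rangle^2/4}\le\E e^{\xi^2/4}=\sqrt2,
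$$
where the last inequality is Jensen's. Order the indices by $\langle G,x_i\rangle$, and let $M(G)$ be the largest norm of a partial sum of the vectors $\sigma_ic_i$ in this order. By L\'evy's inequality, the tail of $M(G)$ for fixed $G$ is at most twice that of the full sum. Hence $\E_\sigma e^{M(G)^2/4}\le2\sqrt2$.

We have $e_i(q)=\sqrt{2\pi}\,\E_G[G\,\mathbf 1\{\langle G,x_i\rangle<\langle G,q\rangle\}]$. Therefore
$$
\sum_i\sigma_ic_i\otimes e_i(q)=\sqrt{2\pi}\,\E_G[S(G,q)\otimes G],
$$
where $S(G,q)$ is one of the partial sums. By Bessel's inequality, this matrix has squared norm at most $2\pi\E_GM(G)^2$. Adding the block $\sum\sigma_ic_i$ gives $\Phi(h)^2\le8\,\E_GM(G)^2$. Jensen's inequality now yields \eqref{eq:moment}.

\emph{Step 2: distances as inner products.} Since $\norm x=\sqrt{\pi/2}\,\E|\langle G,x\rangle|$,
$$
\norm{q-x_i}-\norm q=\sqrt{\pi/2}\ \E\int_0^{\langle G,x_i\rangle}\mathrm{sign}(\tau-\langle G,q\rangle)\,d\tau=\langle A_q,B_i\rangle .
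$$
The inner product is in $L^2$ of the variables $(G,\tau)$, with
$$
A_q=\sqrt{\pi/2}\ \frac{\mathrm{sign}(\tau-\langle G,q\rangle)}{r+|\tau|},\qquad B_i=(r+|\tau|)\chi_i,
$$
where $\chi_i$ is the signed indicator of the interval from $0$ to $\langle G,x_i\rangle$. Direct integration gives $\norm{A_q}^2=\pi/r$ and $\norm{B_i}^2\le r^3\E(|\xi|+\xi^2+|\xi|^3/3)\le3r^3$. Put
$$
a=(2r^{3/2}A_q,\ 2\theta,\ 0),\qquad b_i=(B_i/(2r^{3/2}),\ 1/2,\ \beta_i),
$$
with $\beta_i$ chosen so that $\norm{b_i}=1$. Then $u_i=\langle a,b_i\rangle$ and $\norm a^2=4\pi r^2+4\theta^2$. Replace $a$ by its projection onto the finite-dimensional span $V$ of the $b_i$. This keeps the inner products and does not increase $\norm a$.

\emph{Step 3: change of measure.} For $\omega\in V$ let $h(\omega)=(H_i(\langle\omega,b_i\rangle))_{i\in J}$. Let $Q_a$ be the Gaussian measure on $V$ with mean $a$ and identity covariance. By \eqref{eq:moment} and Markov's inequality, with probability at least $1-\eta$,
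$$
\E_{\omega\sim Q_0}\exp(\Phi(h(\omega))^2/32)\le3/\eta .
$$
This event does not depend on $q$ or $\theta$. On it, the entropy inequality $\E_{Q_a}\psi\le\mathrm{KL}(Q_a\|Q_0)+\log\E_{Q_0}e^\psi$ gives, for every $a$,
$$
\E_{Q_a}\Phi(h(\omega))^2\le16\norm a^2+32\log(3/\eta).
$$
Under $Q_a$, the variable $\langle\omega,b_i\rangle$ has the law of $u_i+\xi$. The left side in the lemma is therefore at most $\E_{Q_a}[\Phi(h(\omega))\norm{h(\omega)}]$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now decompose the layer into sums of this type, in such a way that the factors $r$ become summable.

\begin{lemma}\label{lem:round}
Let $0<\eta\le1/2$. There are finitely many closed symmetric convex sets $\mathcal C_\alpha\subset\R^I$ such that
$$
\Pr(\sigma\notin\mathcal C_\alpha)\le\eta,\qquad\sum_\alpha\Pr(\sigma\notin\mathcal C_\alpha)\le6\eta m,
$$
and every $\sigma\in\bigcap_\alpha\mathcal C_\alpha$ satisfies $\Delta(\sigma)\le C\sqrt{\log(1/\eta)/T}$.
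\end{lemma}
\begin{proof}
Put $\Lambda=\sqrt{\log(1/\eta)}$. In this proof $r$ ranges over $1,2,4,\dots$, and $r_{ij}$ is the least such $r$ with $s_{ij}\le r$. Thus $r_{ij}\le1+2s_{ij}$. Let $\lambda_r=1+r^{-2}$ and $F_\lambda(u)=e^{-\lambda u-\lambda^2/2}$. For $1\le\lambda\le2$,
\begin{equation}\label{eq:exp}
\E F_\lambda(u+\xi)=e^{-\lambda u},\qquad\norm{F_\lambda(u+\xi)}_{L^2}\le e^2e^{-\lambda u}.
\end{equation}
Integrating $\partial_\lambda F_\lambda(u+\xi)=-(u+\xi+\lambda)F_\lambda(u+\xi)$ gives, for $u\ge0$,
\begin{equation}\label{eq:diff}
\norm{(F_1-F_{\lambda_r})(u+\xi)}_{L^2}\le Cr^{-2}(1+u)e^{-u}.
\end{equation}

\emph{The convex sets.} For every index $j$ and every $r$ such that $J_{j,r}=\{i\in I:r_{ij}=r\}$ is nonempty, apply Lemma \ref{lem:ball} to $J_{j,r}$, with center $x_j$, radius $r$ and failure probability $\eta/r$. We use the following functions.
\begin{itemize}
\item If $j\in I$, apply it once, with $H_i=v_i\sum_{l\in Z}w_{il}F_{\lambda_{r_{il}}}$.
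\item If $j\in Z$, apply it three times, with $H_i$ equal to $v_iw_{ij}F_1$, to $v_iw_{ij}F_{\lambda_r}$, and to $v_iw_{ij}(F_1-F_{\lambda_r})$.
\end{itemize}
The failure probabilities sum to at most $6\eta m$. In each application, the factor in Lemma \ref{lem:ball} is at most $C\Lambda(r+|\theta|)$.

Fix $\sigma$ in all these sets, and fix $q$. With $W_i=\sum_jw_{ij}e^{-t_i/r_{ij}^2}$, we have
\begin{gather*}
\sum_{i\in I}\sigma_i\pi_iU_i=\sum_{i\in I}\sigma_i\pi_iW_iU_i+\sum_r\sum_{j\in Z}S_{j,r}=(A)+(B),\\
\text{where}\quad S_{j,r}=\sum_{i\in J_{j,r}}\sigma_iw_{ij}\pi_i\,(1-e^{-t_i/r^2})\,U_i .
\end{gather*}

\emph{The term $(A)$.} By Cauchy--Schwarz and \eqref{eq:key},
$$
\pi_iW_i^2\le\Big(\sum_jw_{ij}\pi_ie^{\gamma_{ij}}\Big)\sum_jw_{ij}e^{-\gamma_{ij}-2t_i/r_{ij}^2}\le\frac1T\sum_jw_{ij}e^{-\gamma_{ij}-2t_i/r_{ij}^2}.
$$
Split the last sum at $s_{ij}=t_i^{1/3}$. Above this value, apply Lemma \ref{lem:gap}. Below it, use $r_{ij}\le1+2t_i^{1/3}$. Both parts are at most $C\exp(-ct_i^{1/3})$, so
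\begin{equation}\label{eq:near}
\pi_iW_i^2\le CT^{-1}(1+t_i)^{-4}.
\end{equation}

Let $o\in I$ minimize $t_o$. For $i\in J_{o,r}$ we have $s_{io}\le2t_i$, and hence $r+t_o\le1+5t_i$. Use the convex set for $(o,r)$ with $\theta=t_o$, so that $u_i=t_i$, and divide by $P(q)$. By \eqref{eq:exp}, Minkowski's inequality, \eqref{eq:near} and $\sum\pi_i\le1$,
$$
\Big\lVert\sum_{i\in J_{o,r}}\sigma_i\pi_iW_iU_i\Big\rVert\le C\Lambda(r+t_o)\Big(\sum_{i\in J_{o,r}}\pi_i^2W_i^2\Big)^{1/2}\le\frac{C\Lambda}{r\sqrt T}.
$$
The sets $J_{o,r}$ partition $I$, so $\norm{(A)}\le C\Lambda/\sqrt T$.

\emph{The term $(B)$.} We first show that
\begin{equation}\label{eq:far}
\norm{S_{j,r}}\le\frac{C\Lambda}r\Big(\sum_{i\in J_{j,r}}w_{ij}^2\pi_i^2\,(1+\min(r,t_i))^4\Big)^{1/2}.
\end{equation}
Suppose that $t_j\le2r$. Then $t_i\le3r$ on $J_{j,r}$. The third convex set for $(j,r)$, with $\theta=t_j$, together with \eqref{eq:diff}, gives \eqref{eq:far}.

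Suppose instead that $t_j>2r$. Then $t_i>r$ on $J_{j,r}$. Use the first two convex sets with $\theta=0$, so that $u_i=t_i-t_j$. Multiply the two inequalities by $e^{-\lambda t_j}/P(q)$, with $\lambda=1$ and $\lambda=\lambda_r$ respectively. By \eqref{eq:exp} and the triangle inequality, $\norm{S_{j,r}}\le C\Lambda r(\sum_{i\in J_{j,r}}w_{ij}^2\pi_i^2)^{1/2}$. This again implies \eqref{eq:far}.

Now bound one factor $w_{ij}\pi_i$ in \eqref{eq:far} by \eqref{eq:key}, and apply Cauchy--Schwarz to the sum over $j$, using $\sum_j\pi_j\le1$. We obtain
$$
\sum_{j\in Z}\norm{S_{j,r}}\le\frac{C\Lambda}{r\sqrt T}\Big(\sum_{i\in I}\pi_i\,(1+\min(r,t_i))^4\sum_{j:\ r_{ij}=r}w_{ij}e^{-\gamma_{ij}}\Big)^{1/2}.
$$
By Lemma \ref{lem:gap} with $s=(r-1)/2$, the coefficient of $\pi_i$ is at most $C$. Summing over $r$ gives $\norm{(B)}\le C\Lambda/\sqrt T$.
\end{proof}

We can now prove the main upper bound.

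\begin{theorem}\label{thm:main}
Let a reference set have points of maximum diversity $D$, and let $0<\epsilon\le1$. Then it has a selected $\epsilon$-representation with at most $CD/\epsilon^2$ points that satisfies all three bounds in \eqref{eq:goal}.
\end{theorem}

\begin{remark}
By \eqref{eq:cover}, data covered by $N$ balls of radius $\rho$ need at most $CNe^{\sqrt2\rho}/\epsilon^2$ representatives. Noise of bounded norm around a low-dimensional set therefore costs only a constant factor in this bound, however many directions it occupies.
\end{remark}

\begin{proof}
Take $\bar D=D$. Consider a round with $m$ points, and put $k=|I|$. Let $\mathcal C$ be the intersection in Lemma \ref{lem:round} for $\eta=1/500$, and let $\Gamma$ be the standard Gaussian measure on $\R^I$. The Gaussian correlation inequality \citep{royen2014} states that $\Gamma(\mathcal A\cap\mathcal B)\ge\Gamma(\mathcal A)\Gamma(\mathcal B)$ for closed symmetric convex sets $\mathcal A,\mathcal B$. With $1-x\ge e^{-2x}$ on $[0,1/2]$ and \eqref{eq:half}, it gives
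$$
\Gamma(\mathcal C)\ge e^{-12\eta m}\ge e^{-k/20}.
$$

We apply the pigeonhole argument of \citet{giannopoulos1997}. By symmetry, $\Gamma(\mathcal C+\zeta)\ge e^{-k/2}\Gamma(\mathcal C)$ for $\zeta\in\{-1,1\}^I$. Some point therefore lies in at least $2^ke^{-0.55k}>e^{0.14k}$ of these translates. A Hamming ball of radius $k/50$ has at most $e^{0.1k}$ elements. So two of these translates have centers $\zeta,\zeta'$ differing in more than $k/50$ coordinates. The vector $\sigma=(\zeta-\zeta')/2$ belongs to $\mathcal C\cap\{-1,0,1\}^I$. With this choice, the round deletes at least $k/100\ge m/200$ points and has discrepancy at most $C\sqrt{D/m}$.

Run rounds as long as $m>M=C_1D/\epsilon^2$. The sizes decrease geometrically, so the discrepancies sum to at most $C\sqrt{D/M}$. This is at most $\epsilon/40$ for a large absolute constant $C_1\ge6$, and Lemma \ref{lem:sum} applies.
\end{proof}

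The pigeonhole step proves existence only. Random signs give an efficient version.

\begin{theorem}\label{thm:alg}
Let a reference set have $n$ points of maximum diversity at most $\bar D$, and let $0<\epsilon,\delta\le1$. Run the procedure of Section 3 with uniform random signs until at most
$$
M=C_1\bar D\epsilon^{-2}\log\big(2\bar D/(\epsilon\delta)\big)
$$
points remain, where $C_1$ is a large absolute constant. This takes $O(n^2p)$ arithmetic operations and kernel evaluations, and does not read the embeddings. The result satisfies \eqref{eq:goal} with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
By \eqref{eq:half}, a round with $m$ points deletes at least $m/4$ of them. It costs $O(m^2p)$, which gives the running time. Apply Lemma \ref{lem:round} with $\eta=\delta/(24m^2)$. Conditionally on the past, the round has discrepancy at most $C\sqrt{\bar D\log(2m/\delta)/m}$, except with probability $\delta/(4m)$. The numbers $1/m$ over all rounds always sum to at most $4$, so every round succeeds with probability at least $1-\delta$ overall. In that case the discrepancies sum to at most $C\sqrt{\bar D\log(2M/\delta)/M}\le\epsilon/40$, and Lemma \ref{lem:sum} applies.
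\end{proof}

Because \eqref{eq:goal} holds on the whole space, it applies under any attack.

\begin{coro}
Place the layer after any encoder, and suppose that the loss of the network is $L$-Lipschitz in the output of the layer. For every input and every set of allowed perturbations, the compression of Theorem \ref{thm:main} changes the worst-case loss by at most $L\epsilon$. It changes the Lipschitz constant of the layer on any subset of $\R^p$ by at most $\epsilon$.
\end{coro}
\begin{proof}
The two losses differ by at most $L\epsilon$ at each perturbed input, so their suprema do as well. The second claim follows from $\mathrm{Lip}(f'-f)\le\epsilon$.
\end{proof}

We turn to lower bounds. The first shows that maximum diversity is the correct quantity for every finite set.

\begin{theorem}\label{thm:every}
Let $X\subset\R^p$ be finite and nonempty, and let $D=D(X)$. There is a subset $A\subset X$, taken with equal masses, with both of the following properties.
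\begin{enumerate}
\item For some embeddings in $\{-1,1\}$, every selected $\frac1{16}$-representation has at least $D/2560$ points.
\item For some embeddings of dimension $d\le C\log(2D)$, every $\frac1{16}$-representation, selected or not, has at least $D/256$ points.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\epsilon\le1/16$. By Theorems \ref{thm:main} and \ref{thm:every}, the number of representatives needed by the worst reference set with points in $X$ is $\Theta(D(X))$, with constants depending only on $\epsilon$. A particular reference set may need fewer, for instance if its embeddings are all equal.
\end{remark}

\begin{proof}
Let $\mu$ attain the minimum defining $D$. First-order optimality gives $\sum_x\mu_xK(x,z)=1/D$ for every $z$ in its support. Run the anchor rule on this support, in any order, with threshold $\tau=1/128$ in place of $T$. Call the resulting set of points $Z$. Every $x$ in the support has $\sum_{z\in Z}K(x,z)\ge\tau$. Averaging over $\mu$ gives $|Z|\ge\tau D$.

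The sum of $K(z,z')$ over ordered pairs of distinct anchors is at most $2\tau|Z|$. In particular $|Z|\le(1+2\tau)D$. Let $A$ consist of the anchors $z$ with $\sum_{z'\in Z\setminus\{z\}}K(z,z')\le4\tau=1/32$. Then $n=|A|\ge|Z|/2\ge D/256$. For any unit embeddings on $A=\{x_1,\dots,x_n\}$ we have $\langle f(x_i),y_i\rangle\ge15/16$. Hence every $\frac1{16}$-representation satisfies
\begin{equation}\label{eq:own}
\langle f'(x_i),y_i\rangle\ge7/8\qquad(i=1,\dots,n).
\end{equation}

For the first claim we may assume $n\ge10$. Put $m=\lfloor n/10\rfloor$. Once $m$ locations in $A$ are fixed, the vector $(P'(x_i)f'(x_i))_{i\le n}$ lies in a fixed subspace of dimension at most $m$. Such a subspace meets at most $\sum_{l\le m}\binom nl\le2^{0.47n}$ open orthants. There are at most $2^{0.47n}$ choices of locations. So some sign vector $(y_i)$ is not realized with $m$ or fewer points, while \eqref{eq:own} requires it to be realized.

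For the second claim, choose unit vectors $y_i\in\R^d$ with pairwise inner products at most $1/2$. Normalized random sign vectors do this with $d\le C\log(2n)$. By \eqref{eq:own}, for each $i$ some representative has an embedding $y'$ with $\langle y',y_i\rangle\ge7/8$. One representative cannot serve two indices, since $\norm{y_i+y_j}\le\sqrt3<7/4$.
\end{proof}

By \eqref{eq:cover} and Theorem \ref{thm:main}, data in a ball of radius $R$ need at most $Ce^{\sqrt2R}/\epsilon^2$ selected points. Our last theorem matches this bound, and shows that the factor $e^{\sqrt2R}$ remains necessary when the representatives may lie anywhere.

\begin{theorem}\label{thm:ball}
Let $R\ge2$ and $0<\epsilon\le1/120$. For each statement below, and for $p$ sufficiently large in terms of $R$ and $\epsilon$, there is a reference set in the ball of radius $R$ in $\R^p$, with equal masses and embeddings in $\{-1,1\}$, for which it holds.
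\begin{enumerate}
\item Every selected $\epsilon$-representation has at least $ce^{\sqrt2R}/\epsilon^2$ points.
\item Every $\frac1{16}$-representation, selected or not, has at least $ce^{\sqrt2R}$ points.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa=e^{-\sqrt2R}<0.06$ and $n=2\lceil1/\kappa\rceil$, so that $(n-1)\kappa\le2+\kappa$. All vectors $b_a$ and $b_{a,i}$ below are orthonormal.

\emph{First claim.} Take $n$ clusters of $s$ points each, where $s$ is a multiple of four:
$$
x_{a,i}=\sqrt{R^2-1}\,b_a+b_{a,i}\qquad(a\le n,\ i\le s).
$$
Give half of the clusters the sign $\theta_a=1$ and the others $\theta_a=-1$. In cluster $a$, three quarters of the embeddings equal $\theta_a$ and the rest equal $-\theta_a$.

Let $M=\lceil1/(\kappa\epsilon^2)\rceil$. Consider queries $q=\sqrt{R^2-1}\,b_a+u$, where $u$ is a unit vector in the span of at most $M$ of the $b_{a,i}$. Such a query is at distance $\sqrt2R$ from all points of the other clusters, and at distance $\sqrt2$ from all but at most $M$ points of cluster $a$. For sufficiently large $s>M$, all these queries therefore satisfy $|f(q)-\theta_at|\le\epsilon$, where
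$$
t=\frac{e^{-\sqrt2}-\kappa}{2(e^{-\sqrt2}+(n-1)\kappa)}\in\Big[\frac1{30},\frac12\Big].
$$

Take a selected $\epsilon$-representation with at most $M$ points, since a larger one already satisfies the claim. Normalize its masses $v'_{a,i}$ to sum to one. By symmetry, assume $\sum v'_{a,i}y_{a,i}\le0$. Fix a cluster with $\theta_a=1$. Let $m_a$ be its number of selected points and $V_a$ their total mass.

First take $u=b_{a,i}$ for an unselected $i$. The numerator of $f'(q)$ is at most $V_a$, and its denominator is at least $\kappa$. Since $f'(q)\ge t-2\epsilon\ge1/60$, we get $V_a\ge\kappa/60$.

Next take $u=\pm m_a^{-1/2}\sum y_{a,i}b_{a,i}$, summing over the selected $i$. At both queries,
$$
|P'(q)(f'(q)-t)|\le2\epsilon(V_a+\kappa)\le122\,\epsilon V_a .
$$
Subtract the two values of $P'(q)(f'(q)-t)$, so that the other clusters cancel. With $\varphi(x)=\exp(-\sqrt{2-2x})$, this gives
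$$
\big(\varphi(m_a^{-1/2})-\varphi(-m_a^{-1/2})\big)\sum_iv'_{a,i}(1-ty_{a,i})\le244\,\epsilon V_a .
$$
Since $\varphi'\ge e^{-2}/2$ on $(-1,1)$, the left side is at least $e^{-2}m_a^{-1/2}V_a/2$. Thus $m_a\ge c/\epsilon^2$. There are $n/2\ge1/\kappa$ such clusters.

\emph{Second claim.} Take $x_i=Rb_i$ for $i\le n$, with half of the embeddings of each sign. Then $y_if(x_i)=(1-\kappa)/(1+(n-1)\kappa)\ge0.3$. Let $(z_j,y'_j,v'_j)_{j\le m}$ be a $\frac1{16}$-representation. Put
$$
\rho_j=\sqrt{R^2+\norm{z_j}^2},\qquad\nu_j=v'_je^{-\rho_j},\qquad A_{ij}=e^{\rho_j-\norm{x_i-z_j}} .
$$
Normalize so that $\sum\nu_j=1$, and assume by symmetry that $\sum\nu_jy'_j\le0$. If $y_i=1$, then $f'(x_i)\ge1/5$, that is, $\sum_j\nu_jA_{ij}(y'_j-1/5)\ge0$. Subtracting $\sum_j\nu_j(y'_j-1/5)\le-1/5$ shows that
\begin{equation}\label{eq:move}
\sum_j\nu_j|A_{ij}-1|\ge1/6 .
\end{equation}

Fix $j$, and let $a_i=\langle z_j,b_i\rangle/\norm{z_j}$, with $a_i=0$ if $z_j=0$. Then $\sum a_i^2\le1$ and
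$$
\log A_{ij}=\frac{2R\norm{z_j}\,a_i}{\rho_j+\norm{x_i-z_j}} .
$$
At most one index has $a_i>1/\sqrt2$. Call it exceptional for $j$. If $0\le a_i\le1/\sqrt2$, then $\norm{x_i-z_j}\ge\norm{z_j}/\sqrt2$, and so $\log A_{ij}\le R$. Hence $|A_{ij}-1|\le e^R$ for every nonexceptional $i$. At most $4R^2$ indices have $|a_i|>1/(2R)$. For the others, $|\log A_{ij}|\le2R|a_i|\le1$, and so $|A_{ij}-1|\le4R|a_i|$. The sum of $|A_{ij}-1|$ over nonexceptional $i$ is therefore at most $4R^2e^R+4R\sqrt n$.

At least $n/2-m$ indices with $y_i=1$ are exceptional for no $j$. Summing \eqref{eq:move} over them gives
$$
m\ge n/2-24(R^2e^R+R\sqrt n)\ge e^{\sqrt2R}-CR^2e^R .
$$
Together with $m\ge1$, this proves the claim.
\end{proof}

\section{Examples}
The following examples show what fails when the selection rule or the weights are changed. In each of them the maximum diversity is bounded by an absolute constant and all masses are one.

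\begin{itemize}
\item \textbf{Cluster centers.} Take $n$ copies of the origin with embedding $1$, and $n$ orthonormal vectors with embedding $-1$. Partition each class into clusters, at most $m$ in total, and replace each cluster by its mean, with mass equal to its size. A cluster of at least two orthonormal vectors has a mean of norm at most $1/\sqrt2$. At $q=0$, the negative class thus contributes at least $(n-m)e^{-1/\sqrt2}$ to the density, in place of $n/e$. If $m\le n/10$, then $f'(0)<0.39$, whereas $f(0)>0.46$. So for $\epsilon=1/16$ the K-means rule needs more than $n/10$ centers, while Theorem \ref{thm:main} gives $O(1)$ points.

\item \textbf{Gaussian weights and hard cutoffs.} Place an even number $n$ of equally spaced points on the unit circle, with alternating embeddings $\pm1$. With weights $e^{-\norm{q-x}^2}$, the limit of the layer along a generic ray is the embedding of the point furthest in that direction. This limit changes sign $n$ times as the ray turns, but at most $m$ times for $m$ selected points. So no point can be removed when $\epsilon\le1$. If instead the neighborhood is cut off at a finite radius $r$, then $x_i$ is the only neighbor of $(1+r)x_i$, and removing it leaves the layer undefined there.

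\item \textbf{The $\ell_1$ distance.} Take the $n$ coordinate vectors, half with each embedding $\pm1$, and use weights $e^{-\norm{q-x}_1}$. For $q\in\{0,1\}^n$, the weight of the $i$-th point is proportional to $e^{2q_i}$. Given $m$ selected points, choose a sign that carries at least half of their mass, and let $q$ be the indicator of the selected points of that sign. Then $|f'(q)|\ge\tanh1$, whereas $|f(q)|\le e^2m/n$. Accuracy $1/2$ therefore requires $m\ge n/30$.
\end{itemize}

\section{Conclusion}
For Euclidean exponential weights without a cutoff, maximum diversity determines how far a neighborhood preserving layer can be compressed in the worst case. A selection of $O(D/\epsilon^2)$ reference points preserves its density, output and gradient everywhere, and no better bound in terms of $D$ and $\epsilon$ holds for selected points in unrestricted dimension. Two questions remain open. We do not know an efficient algorithm that avoids the logarithm in Theorem \ref{thm:alg}. For representatives that may lie outside the data, we have determined the dependence on $D$, but not the dependence on $\epsilon$.

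\end{document}
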